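\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{charter}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bin}{\operatorname{binomial}}

\title{\bf Shredded Dense Random Matrices with Limited Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the rows and the columns of a random $n\times n$ binary matrix, of fixed density $p\in(0,\frac12]$, are handed to us as two unordered collections. If the entries are independent, then with high probability everything can be put back in place. How much independence does this need? We show that the answer has order $\log n/\log\log n$. For an absolute constant $c>0$ and all large $n$, there is a matrix with exactly $\lfloor c\log n/\log\log n\rfloor$-wise independent entries that \emph{always} has a second reconstruction, differing from it in a constant fraction of the entries. Conversely, $(4+\epsilon)\log n/\log\log n$-wise independence forces a unique reconstruction with high probability. The algorithm of Atamanchuk, Devroye and Vicenzo needs more: with independence of order $(\log n/\log\log n)^2$, it can still take time $2^{n^{1-\epsilon}}$ with high probability.
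\end{abstract}

\section{Introduction}

This paper asks how random a binary matrix has to be in order to survive shredding. Let $M=(m_{ij})_{i,j=1}^n$ be a binary matrix of which we know only the multiset of rows and the multiset of columns. A \emph{reconstruction} of $M$ is any matrix with the same two multisets. We call $M$ \emph{weakly reconstructible} if it is its only reconstruction, and \emph{strongly reconstructible} if, in addition, its rows are distinct and its columns are distinct, so that every strip has a unique position. An \emph{automorphism} of $M$ is a pair $(\sigma,\tau)$ of permutations with
\[
m_{\sigma(i),\tau(j)}=m_{ij}\quad\text{for all }i,j.
\]
A matrix is strongly reconstructible exactly when its only automorphism is the identity \citep[Lemma 5]{ADV}.

One way for reconstruction to fail is easy to visualize. Take a picture that is unchanged by a half turn. Reversing the order of its horizontal strips has the same effect as reversing the order of its vertical strips, so the strips cannot tell the picture from its mirror image. Such a picture is far from random, as half of it determines the rest. We show that this symmetry can nevertheless be hidden perfectly from an observer who sees only a few entries.

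Throughout, $p\in(0,\frac12]$ is fixed and $n\to\infty$. A \emph{$(k,p)$-matrix} is a random $n\times n$ binary matrix in which any $k$ entries are independent, each being $1$ with probability $p$. Let $k^*(n,p)$ be the least $k$ for which every $(k,p)$-matrix is strongly reconstructible with probability at least $\frac12$. Theorems \ref{main} and \ref{unique} give, for an absolute constant $c>0$ and all large $n$,
\[
c\,\frac{\log n}{\log\log n}\le k^*(n,p)\le(4+o(1))\frac{\log n}{\log\log n}.
\]
The same bounds hold for weak reconstructibility. The example behind the lower bound fails with probability one, and it has two reconstructions that disagree in at least $p(1-p)n^2$ entries. We do not determine the best value of $c$, and we do not treat $p\to0$.

If $M$ is read as a bipartite graph, these bounds give the order of independence that forces a dense random bipartite graph to have no nontrivial automorphism preserving its sides. The scale has a simple source. There are $k^{(1+o(1))k}$ bipartite graphs with $k$ edges and no isolated vertices, and the transition occurs when this number is a power of $n$.

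Section 2 reviews earlier work. Section 3 describes the construction, and Section 4 states and proves the main result. Section 5 contains the matching upper bound. In Section 6 we give a second example, on which reconstruction is unique but the algorithm of \citet{ADV} is very slow. The lemmas are proved in Section 7.

\section{Related Work and Motivation}

The shredding problem is due to \citet{ADV}. For independent entries they proved strong reconstructibility with high probability when $np\ge(2+\epsilon)\log n$. They also gave an algorithm that runs in time $O(n^2)$ with high probability when $np\ge(16+\epsilon)(\log n/\log\log n)^2$. \citet{BKST} then located the sharp thresholds, at $np\sim\frac12\log n$ for weak and $np\sim\log n$ for strong reconstructibility, and obtained a quadratic algorithm above the weak threshold. The assumption on the density is therefore well understood. Our subject is the other assumption, independence.

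The asymmetry of random graphs goes back to \citet{ER}, and robust versions were proved by \citet{KSV} and \citet{OWWZ}. The usual argument is a union bound over permutations. It needs probabilities as small as $1/n!$, which polylogarithmic independence does not guarantee. The systematic study of $k$-wise independent graphs was begun by \citet{AN}, who treated connectivity, Hamiltonicity, cliques, colourings and small subgraphs. We know of no earlier bounds of the kind above for asymmetry or for shredding. Alon and Nussboim stress that exact $k$-wise independence is much more restrictive than its approximate version. That is the case here too, as Section 3.3 shows.

Several of our tools are borrowed. Signed subgraph counts and their Gaussian moments are classical; see \citet{Janson}. That connected subgraph counts determine the others goes back to \citet{Whitney}, and \citet{ELS} showed that the densities of connected graphs can be varied independently. Our Lemmas \ref{products} and \ref{steer} are analogues of these two facts on the scale of the fluctuations. The second has to handle polynomially many graphs at once while preserving a symmetry, and this is the main step of the paper.

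Producing exactly $k$-wise independent distributions from a separating hyperplane and hypercontractivity is the method of \citet{AH} and \citet{OZ}. \citet{BHLV} proved that $k$-wise independent fair bits $y_1,\dots,y_s$ can have their sum confined to a residue class modulo $L$ with $k$ of order $s/L^2$. Lemma \ref{lattice} is a variant of their theorem, which we prove in the form that we need.

\section{The Construction}

We identify an entry $m\in\{0,1\}$ with its normalized value $x=(m-p)/\sqrt{p(1-p)}$, and write $\Omega$ for the set of the two normalized values. On $\Omega$,
\begin{equation}\label{square}
x^2=1+ax,\qquad a=\frac{1-2p}{\sqrt{p(1-p)}}\ge0.
\end{equation}
For a set $S$ of cells put $\chi_S=\prod_{(i,j)\in S}x_{ij}$. A random matrix is a $(k,p)$-matrix if and only if $\E\chi_S=0$ whenever $1\le|S|\le k$. In that case every polynomial of degree at most $k$ has the same mean as for independent entries.

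The norm $\|f\|_q$ of a polynomial always refers to independent entries. We use the hypercontractive inequality \citep[Theorem 10.21]{OD} in the following form: if $f$ has degree at most $d$ and $q\ge2$, then
\begin{equation}\label{hyper}
\|f\|_q\le(q/p)^{d/2}\|f\|_2.
\end{equation}

A \emph{shape} is a bipartite graph $H$ without isolated vertices, with sides named row and column, considered up to isomorphisms that preserve the sides. It has $v(H)$ vertices and $e(H)$ edges. A \emph{placement} $\phi$ of $H$ maps its row vertices injectively to rows and its column vertices injectively to columns, and hence its edges to cells. Define
\[
Y_H(x)=n^{-v(H)/2}\sum_{\phi}\ \prod_{e\in E(H)}x_{\phi(e)},\qquad Y_\emptyset=1.
\]

Until the end of Section 4, and in the proofs of the lemmas of that section,
\[
k=\lfloor c\log n/\log\log n\rfloor,
\]
where $c>0$ is a sufficiently small absolute constant and $n$ is large in terms of $p$ and $c$. The constants implied by $k^{O(k)}$ are absolute, because a constant depending on $p$ is eventually smaller than $k$. Thus $k^{O(k)}\le n^{O(c)}$.

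Let $\cH$ be the set of shapes with between $1$ and $k$ edges, and let $\cH_0$ consist of the connected ones. There are at most $(2e)^e$ shapes with $e$ edges: list the edges by row vertex, mark where the row vertex changes, and name the column vertex of each edge. Hence $|\cH|\le k^{O(k)}$. For independent entries the $Y_H$, $H\in\cH$, are orthogonal with mean zero. Also, $\|Y_H\|_2^2$ is $n^{-v(H)}$ times the number of placements times the number of automorphisms of $H$, so
\begin{equation}\label{norm}
\tfrac12\le\|Y_H\|_2^2\le e(H)!.
\end{equation}

Write $i^*=n+1-i$. A matrix is \emph{centrosymmetric} if its entries at $(i,j)$ and $(i^*,j^*)$ agree for all $i,j$. Reversing its rows gives the same matrix as reversing its columns. We call this matrix its \emph{mirror image}; it is a reconstruction. Let $\cB$ be the set of centrosymmetric matrices that differ from their mirror image in at least $p(1-p)n^2$ entries.

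The construction has two parts. The first produces a member of $\cB$ whose connected statistics are close to prescribed values. The second mixes such matrices so that all the means vanish exactly.

\subsection{Part One}

Call a set of cells $\omega=\{(i,j),(i^*,j^*)\}$ an \emph{orbit}. A centrosymmetric matrix is a vector $(x_\omega)$ indexed by the orbits. By \eqref{square}, on such matrices $Y_H$ agrees with the multilinear polynomial
\[
g_H(z)=n^{-v(H)/2}\sum_\phi\ \prod_{\omega\text{ hit once by }\phi}z_\omega\prod_{\omega\text{ hit twice by }\phi}(1+az_\omega).
\]
Its coefficients are nonnegative. We write $\partial_\omega$ for the derivative in $z_\omega$.

Suppose that targets $t_H$, $H\in\cH_0$, are given, and let $\delta=n^{-1/2}$. Draw the $x_\omega\in\Omega$ independently with mean zero, and set
\begin{gather*}
\lambda_H=\E\sum_\omega(\partial_\omega g_H)((1-\delta)x)\,(\partial_\omega g_H)(x),\\
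y_H=\frac{t_H-g_H((1-\delta)x)}{\lambda_H},\qquad
b_\omega=\sum_{H\in\cH_0}y_H\,(\partial_\omega g_H)(x).
\end{gather*}
Independently for each orbit, keep $x_\omega$ with probability $1-\delta$, and otherwise redraw it from the distribution on $\Omega$ with mean $b_\omega/\delta$. Call the resulting centrosymmetric matrix $B$. If one of these distributions does not exist, put $B=x$.

This is one gradient step followed by random rounding. It works because the gradients of different connected statistics are nearly orthogonal, and because connectedness makes the higher terms of the Taylor expansion small.

\subsection{Part Two}

We will show that there is a probability distribution on $\cB$ under which every $Y_H$, $H\in\cH$, has mean zero. Its existence comes from a separation argument, and we do not claim an efficient way to sample from it. Draw a matrix from this distribution, and apply independent uniform permutations to its rows and its columns. The result is our matrix $M$.

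\subsection{An Example}

The following centrosymmetric matrices are mirror images of each other. They have the same rows and the same columns, and no row or column is repeated:
\[
\begin{bmatrix}1&1&0&1\\1&0&0&0\\0&0&0&1\\1&0&1&1\end{bmatrix},
\qquad
\begin{bmatrix}1&0&1&1\\0&0&0&1\\1&0&0&0\\1&1&0&1\end{bmatrix}.
\]
It is tempting to choose the orbits independently and then simply permute the rows and columns. Two given cells then come from one orbit with probability $O(n^{-2})$, so any $k$ entries are within $O(k^2/n^2)$ of independent in total variation. However, for even $n$ the number of ones has variance $2p(1-p)n^2$, twice the value forced by pairwise independence. Discrepancies of this size have to be removed from all of the statistics at once.

\section{Main Result}

\begin{theorem}\label{main}
There is an absolute constant $c>0$ with the following property. Fix $p\in(0,\frac12]$, let $n$ be sufficiently large, and put $k=\lfloor c\log n/\log\log n\rfloor$. Then there is a $(k,p)$-matrix $M$ that, with probability one, has a reconstruction differing from $M$ in at least $p(1-p)n^2$ entries. In particular, $M$ is never weakly or strongly reconstructible.
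\end{theorem}

The proof uses three lemmas. The first says that part one reaches its targets.

\begin{lemma}\label{steer}
If $|t_H|\le k^{2k}$ for all $H\in\cH_0$, then there is $B\in\cB$ with $|Y_H(B)-t_H|\le n^{-1/10}$ for all $H\in\cH_0$.
\end{lemma}

Independence also involves the disconnected shapes. These follow the connected ones, provided that the statistics are not too large. Call $A\in\Omega^{n\times n}$ \emph{moderate} if $|Y_H(A)|\le k^{2e(H)}$ for all $H\in\cH$.

\begin{lemma}\label{products}
Let $A,B\in\Omega^{n\times n}$ with $A$ moderate. If $|Y_H(A)-Y_H(B)|\le n^{-1/10}$ for all $H\in\cH_0$, then $|Y_H(A)-Y_H(B)|\le2k^{7k}n^{-1/10}$ for all $H\in\cH$.
\end{lemma}

To absorb these errors, we need a polynomial of mean zero to be noticeably negative at some moderate matrix.

\begin{lemma}\label{negative}
Let $f$ have degree at most $k$, mean zero and $\|f\|_2=1$. Then $f(A)\le-\frac14(p/4)^k$ for some moderate $A$.
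\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
We claim that the origin lies in the convex hull of the vectors $(Y_H(B))_{H\in\cH}$, $B\in\cB$. If it does not, then some $f=\sum_{H\in\cH}\alpha_HY_H$ is strictly positive on $\cB$. Scale $f$ so that $\|f\|_2=1$. Orthogonality and \eqref{norm} give $|\alpha_H|\le\sqrt2$.

Take $A$ from Lemma \ref{negative}, and apply Lemma \ref{steer} with $t_H=Y_H(A)$. By Lemma \ref{products}, the resulting $B\in\cB$ satisfies
\[
f(B)\le-\tfrac14(p/4)^k+2\sqrt2\,|\cH|\,k^{7k}n^{-1/10}.
\]
The first term is $-n^{-o(1)}$, and the second is at most $n^{-1/10+O(c)}$. For small $c$ the sum is negative. This contradiction proves the claim.

The distribution required in part two therefore exists. Let $B$ be drawn from it, and let $M$ be the randomly permuted matrix. A set $S$ of between $1$ and $k$ cells is the edge set of a shape $H\in\cH$, and the permutations turn it into a uniformly random placement of $H$. So $\E\chi_S(M)$ is a multiple of $\E Y_H(B)=0$, and $M$ is a $(k,p)$-matrix. Applying the same two permutations to the mirror image of $B$ gives the second reconstruction.
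\end{proof}

\section{Unique Reconstructibility}

Theorem \ref{main} is best possible apart from the value of $c$.

\begin{theorem}\label{unique}
Fix $p\in(0,\frac12]$ and $\kappa>4$. If $k\ge\kappa\log n/\log\log n$, then every $(k,p)$-matrix is strongly reconstructible with probability $1-o(1)$, uniformly in its distribution.
\end{theorem}

Call two distinct rows $u,u'$ \emph{similar} if some automorphism $(\sigma,\tau)$ has $\sigma(u)=u'$. In place of a union bound over permutations, we use one polynomial that detects similarity whichever automorphism is responsible.

\begin{lemma}\label{detect}
Let $\ell\to\infty$ be an integer with $\ell\le\log n$, and let $u\ne u'$. There is a polynomial $Z$ of degree at most $2\ell$ that equals $1$ on every matrix in which rows $u$ and $u'$ are similar, and
\[
\|Z\|_2^2\le\ell^{-(1-o(1))\ell}+\ell^{O(\ell)}n^{-1/2},
\]
where the constant in $O(\ell)$ is absolute.
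\end{lemma}

\begin{proof}[Proof of Theorem \ref{unique}]
Let $r$ be a large fixed integer, and put $\ell=\lfloor\kappa\log n/(4r\log\log n)\rfloor$. Then $\ell^\ell=n^{\kappa/(4r)+o(1)}$. If $r$ is large enough in terms of $\kappa$, Lemma \ref{detect} gives $\|Z\|_2^2\le n^{-\kappa/(4r)+o(1)}$. The degree of $Z^{2r}$ is at most $4r\ell\le k$, so for any $(k,p)$-matrix $M$, inequality \eqref{hyper} yields
\[
\Prob(u,u'\text{ are similar})\le\E Z(M)^{2r}=\|Z\|_{2r}^{2r}\le(2r/p)^{2r\ell}\|Z\|_2^{2r}\le n^{-\kappa/4+o(1)}.
\]
Since $\kappa>4$, the expected number of ordered pairs of similar rows is $o(n)$. With high probability there are fewer than $p(1-p)n$ of them.

The number of positions where two given rows differ is a sum of $n$ six-wise independent indicators of mean $2p(1-p)$. Its sixth central moment is $O(n^3)$, so it is below $p(1-p)n$ with probability $O(n^{-3})$. Hence, with high probability, any two rows differ in at least $p(1-p)n$ positions, and so do any two columns.

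Suppose that these events hold and that $(\sigma,\tau)$ is a nontrivial automorphism. If $\sigma$ moves a row $u$, then rows $u$ and $\sigma(u)$ agree in every column fixed by $\tau$, so $\tau$ is not the identity. In all cases, then, $\tau$ moves some column $j$. Columns $j$ and $\tau(j)$ agree in every row fixed by $\sigma$, so $\sigma$ moves at least $p(1-p)n$ rows. Each moved row $u$ gives a similar pair $(u,\sigma(u))$, which is a contradiction.
\end{proof}

\section{Time Complexity}

We recall the algorithm of \citet{ADV}. The weight of a column is its number of ones. Let $W$ be the set of integers in $[\lfloor np\rfloor,\lfloor np\rfloor+\lfloor\sqrt{np}\rfloor]$. The \emph{signature} of a row records, for each $d\in W$, how many ones the row has in columns of weight $d$. The algorithm checks every ordering of the rows that respects the signatures. The number $P$ of these orderings is the product of the factorials of the multiplicities of the signatures.

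This number can be huge even with nearly the square of the independence that guarantees a unique answer.

\begin{theorem}\label{slow}
Fix $p\in(0,\frac12]$ and $\epsilon\in(0,1)$. There is $c'>0$ such that, for $k=\lfloor c'(\log n/\log\log n)^2\rfloor$, some $(k,p)$-matrix is with high probability strongly reconstructible and has $P\ge2^{n^{1-\epsilon}}$.
\end{theorem}

We do not claim that this value of $k$ is optimal. The proof confines the column weights to a sparse progression, which shortens the signatures, and then makes ties in each coordinate likely. The next lemma serves both purposes.

\begin{lemma}\label{lattice}
For each $p\in(0,\frac12]$ there is $C_p\ge1$ such that the following holds. Let $k,L,s$ be positive integers with $s\ge C_pkL^2$, and let $h$ be an integer. There is an exchangeable $k$-wise independent vector of $s$ Bernoulli$(p)$ variables whose sum is always congruent to $h$ modulo $L$, and equals $h$ with probability at least $\frac L4\Prob(\bin(s,p)=h)$.
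\end{lemma}

\begin{proof}[Proof of Theorem \ref{slow}]
First observe that for every even $s$ there are $s$ fair bits that are $k$-wise independent and sum to $s/2$ with probability at least $\gamma/\sqrt k$, where $\gamma\in(0,1)$ is absolute. For $s<C_{1/2}k$, independent bits will do. Otherwise use Lemma \ref{lattice} with $h=s/2$ and modulus $\lfloor\sqrt{s/(C_{1/2}k)}\rfloor$, together with $\binom{s}{s/2}2^{-s}\ge(2s)^{-1/2}$. We call this the balanced distribution.

Let $L=\lfloor\sqrt{n/(C_pk)}\rfloor$. Draw the columns of a matrix $M_0$ independently from Lemma \ref{lattice}, with $s=n$ and $h=0$. Then $M_0$ is a $(k,p)$-matrix. Given their weights, its columns are independent and uniform among the vectors of those weights. Let $W'$ be the set of multiples of $L$ in $W$, and put $q=|W'|=O(\sqrt k)$. All coordinates of a signature outside $W'$ are zero. Since $q\log k=O(\sqrt{c'}\log n)$, we can choose $c'$ so that, for large $n$,
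\begin{equation}\label{ties}
\big(\gamma/(3\sqrt k)\big)^q\ge n^{-\epsilon/2}.
\end{equation}

For $i\le n/2$ and $d\in W'$, let $J_{i,d}$ be the set of columns of weight $d$ in which rows $2i-1$ and $2i$ differ. In each such column, one bit says which of the two rows holds the one. Redraw these bits, independently for different $(i,d)$. Use the balanced distribution if $|J_{i,d}|$ is even, and independent fair bits if it is odd. Call the result $M$. The column weights have not changed.

Given $M_0$, any $k$ entries of $M$ depend on at most $k$ of the new bits. Their law is therefore the same as if all the new bits were independent. Redrawing with independent bits amounts to random swaps within columns, which preserve the law of $M_0$. So $M$ is a $(k,p)$-matrix, and Theorem \ref{unique} applies to it.

Let $I_i$ indicate that $|J_{i,d}|$ is even for every $d\in W'$. Condition on the column weights, and let $n_d$ columns have weight $d$. In one column of weight $d\in W'$, put $\zeta_i=-1$ if rows $2i-1$ and $2i$ differ, and $\zeta_i=1$ otherwise. Comparing sampling with and without replacement gives
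\[
\mu_d:=\E\zeta_i=(1-2d/n)^2+O(1/n),\qquad \E\zeta_i\zeta_{i'}=\mu_d^2+O(1/n)\quad(i\ne i').
\]
In particular $-O(1/n)\le\mu_d\le1-p$. Thus $|J_{i,d}|$ is even with probability $(1+\mu_d^{n_d})/2\ge\frac13$. The covariance of these events for $i$ and $i'$ is
\[
\tfrac14\Big(\big(\mu_d^2+O(1/n)\big)^{n_d}-\mu_d^{2n_d}\Big)=O(1/n),
\]
uniformly in $n_d$, because $|\mu_d|$ is bounded away from $1$. Different values of $d$ are independent. Hence $\E I_i\ge3^{-q}$ and $\Var(\sum_iI_i)=O(nq)$. By \eqref{ties} and Chebyshev's inequality, $\sum_iI_i\ge3^{-q}n/4$ with high probability.

Given $M_0$, each pair of rows with $I_i=1$ receives equal signatures in $M$ with probability at least $(\gamma/\sqrt k)^q$, independently of the other pairs. By \eqref{ties}, with high probability at least $n^{1-\epsilon}$ disjoint pairs do so. Swapping any subset of these pairs respects the signatures, so $P\ge2^{n^{1-\epsilon}}$.
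\end{proof}

There is also a limitation for fully independent entries. For fixed $p$, all columns have weight below $\lfloor np\rfloor$ with probability $(\frac12+o(1))^n$, and then all signatures vanish. So $\E P\ge n!\,(\frac12+o(1))^n$. The bound on the \emph{expected} running time in Theorem 1 of the 2023 preprint of \citet{ADV} therefore cannot hold as stated. Their bound with high probability is unaffected.

\section{Proofs of Lemmas}

We begin with the moment estimates behind Lemma \ref{steer}, in the notation of Section 3.1. Let $\xi=(\xi_\omega)$ be independent uniform signs, independent of $x$. Let $w$ be either $(1-\delta)x$ or $(1-\delta)x+\xi$. For $H_0,\dots,H_j\in\cH_0$ define
\[
D(H_0;H_1,\dots,H_j)=\sum_{\omega_1,\dots,\omega_j}(\partial_{\omega_1}\cdots\partial_{\omega_j}g_{H_0})(w)\prod_{i=1}^j(\partial_{\omega_i}g_{H_i})(x).
\]
For $j=0$ this is $g_{H_0}(w)$. Norms of these random variables are taken over $x$ and $\xi$.

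\begin{lemma}\label{moments}
There is $K=k^{O(k)}$ such that the following hold for all shapes in $\cH_0$.
\begin{enumerate}
\item[(i)] For $j\in\{0,1\}$ and either choice of $w$, $\|D(H_0;H_1,\dots,H_j)\|_2\le K$.
\item[(ii)] For $2\le j\le k$ and either choice of $w$, $\|D(H_0;H_1,\dots,H_j)\|_2\le(Kn^{-1/6})^j$.
\item[(iii)] We have $\lambda_H\ge\frac14$, and $\|D(H;H')-\lambda_H\1_{\{H=H'\}}\|_2\le Kn^{-1/6}$ for $w=(1-\delta)x$.
\item[(iv)] For every orbit $\omega$, $\E\big[(\partial_\omega g_H)(x)^8\big]\le Kn^{-8}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Configurations.} Expand the moment in question by writing each $g_H$ as a sum over placements. A term is described by $r\le2k+2$ placements, which we call \emph{pieces}, and by the differentiated orbits. We regard the pieces as disjoint graphs, with $V\le(k+1)r$ vertices in total. In a nonzero term every differentiated orbit is hit by at least two pieces. Given the pieces, there are at most $k^r$ choices for these orbits. Each term is $n^{-V/2}$ times the mean of a product of at most $kr$ factors, all bounded in terms of $p$.

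If an orbit is hit by exactly one edge of the whole configuration, it contributes a single factor $x_\omega$ or $w_\omega$. This has mean zero and is independent of the other factors, so the term vanishes. We may thus assume that every edge has a \emph{mate}, that is, another edge placed in the same orbit.

A \emph{class} is a set $\{i,i^*\}$ of rows or of columns. It is \emph{central} if $i=i^*$. There is at most one central class on each side, and there are at most $n$ other classes. If a vertex $u$ lies in a noncentral class, then the edges at $u$ lie in different orbits. A mate of one of them therefore supplies a second vertex in the class of $u$.

Call a vertex \emph{good} if its class is noncentral and contains exactly one other vertex, its \emph{partner}. Call it \emph{bad} otherwise. If there are at least $\beta$ bad vertices, the number of noncentral classes in use is at most
\[
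\frac{V-\beta}2+\frac\beta3=\frac V2-\frac\beta6.
\]
To specify the pieces, give each vertex a label in $\{0,\dots,V\}$, with $0$ for the central classes, choose a class for each nonzero label in use, and choose for each vertex a member of its class. This can be done in at most $(2V+2)^Vn^{V/2-\beta/6}$ ways. The terms with at least $\beta$ bad vertices therefore have total absolute value at most
\begin{equation}\label{count}
k^{O(kr)}n^{-\beta/6}.
\end{equation}
Taking $\beta=0$ proves (i). In (iv), all eight pieces hit $\omega$. The row class and the column class of $\omega$ are prescribed, and together they hold at least $16$ vertices. At most $(V-16)/2$ classes remain to be chosen, and the same count gives $k^{O(k)}n^{-8}$.

\emph{The use of connectedness.} We claim the following.
\begin{quote}
$(*)$ If two pieces hit a common orbit and the first has no bad vertex, then their shapes are isomorphic, and no third piece uses a class of either.
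\end{quote}
The common orbit gives a vertex $u$ of the first piece whose partner $u'$ is in the second. Consider any such $u$. A mate of an edge at $u$ must be an edge at $u'$, and conversely. The other ends of two such mates share a class, and the end in the first piece is good, so these ends are partners. Thus partnership maps the neighbours of $u$ bijectively to the neighbours of $u'$. Both pieces are connected, so partnership is an isomorphism from the first onto the second. Each class that they use contains just two vertices, one from each. This proves $(*)$.

For (ii), the expansion of $\E D^2$ has $r=2j+2$ pieces. In each of the two copies of $D$, pieces $1,\dots,j$ all share an orbit with piece $0$. Since $j\ge2$, $(*)$ shows that each of them has a bad vertex. Now \eqref{count} with $\beta=2j$ gives $\E D^2\le k^{O(kj)}n^{-j/3}$.

For (iii), write $\Var D(H;H')$ as a sum of covariances of two terms with two pieces each. A covariance vanishes if some orbit is hit only once, or if the two terms share no orbit. In the remaining cases $(*)$ gives a bad vertex in each term. The count leading to \eqref{count} then bounds the variance by $k^{O(k)}n^{-1/3}$. If $H\ne H'$, then by $(*)$ both pieces in the expansion of the mean have a bad vertex, so $|\E D(H;H')|\le k^{O(k)}n^{-1/3}$. If $H=H'$, the mean is $\lambda_H$ by definition.

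Finally, write $g_H(z)=\sum_S\widehat g(S)\prod_{\omega\in S}z_\omega$. Then
\[
\lambda_H=\sum_{S\ne\emptyset}|S|(1-\delta)^{|S|-1}\widehat g(S)^2\ge\frac12\sum_{S\ne\emptyset}\widehat g(S)^2.
\]
With $v=v(H)$, at least $(n-2v)^v\ge n^v/2$ placements put the vertices in distinct noncentral classes. Each adds $n^{-v/2}$ to a coefficient with $S\ne\emptyset$. All contributions are nonnegative, so the last sum is at least $\frac12$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{steer}]
Enlarge $K$ so that $K\ge\max\{|\cH|,k^{2k}\}$, and take $c$ so small that $K\le n^{-1/100}$. Let $\cE$ be the event, depending only on $x$, that
\[
|y_H|\le K^3\quad\text{and}\quad|(\partial_\omega g_H)(x)|\le n^{-2/3}\qquad\text{for all }H\in\cH_0\text{ and all }\omega.
\]
Lemma \ref{moments}(i) and (iii) give $\|y_H\|_2\le8K$. With (iv) and Markov's inequality, this yields
\[
\Prob(\cE^c)\le64K^{-3}+K^2n^{-2/3}=o(1).
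\]
On $\cE$ we have $|b_\omega|\le K^4n^{-2/3}=o(\delta)$, so the distributions used for redrawing exist. Given $x\in\cE$, the $B_\omega$ are independent with mean vector $z=(1-\delta)x+b$. Their variances are at most $\delta'=\delta/(p(1-p))\le1$.

Taylor's formula for the polynomial $g_H$ reads
\[
g_H(w+b)=\sum_{j=0}^k\frac1{j!}\sum_{H_1,\dots,H_j\in\cH_0}y_{H_1}\cdots y_{H_j}\,D(H;H_1,\dots,H_j).
\]
After multiplication by $\1_\cE$, the terms with $j\ge2$ have total norm at most
\[
\sum_{j\ge2}(K^5n^{-1/6})^j\le K^5n^{-1/6},
\]
by (ii). Take $w=(1-\delta)x$. By (iii), the terms with $j\le1$ add up to $g_H(w)+\lambda_Hy_H=t_H$, with an error of norm at most $K^5n^{-1/6}$ on $\cE$. For the other choice of $w$, bound these terms by (i). We obtain
\begin{equation}\label{taylor}
\|(g_H(z)-t_H)\1_\cE\|_2\le2K^5n^{-1/6},\qquad\|g_H(z+\xi)\1_\cE\|_2\le2K^5.
\end{equation}

The second bound controls the rounding. Write $\partial_S=\prod_{\omega\in S}\partial_\omega$. Since $g_H$ is multilinear, on $\cE$ we have $\E[g_H(B)\mid x]=g_H(z)$ and
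\begin{align*}
\Var(g_H(B)\mid x)&=\sum_{S\ne\emptyset}(\partial_Sg_H)(z)^2\prod_{\omega\in S}\Var(B_\omega\mid x)\\
&\le\delta'\sum_S(\partial_Sg_H)(z)^2=\delta'\,\E[g_H(z+\xi)^2\mid x].
\end{align*}
As $g_H(B)=Y_H(B)$, \eqref{taylor} gives
\[
\E\big[(Y_H(B)-t_H)^2\1_\cE\big]\le4K^{10}(n^{-1/3}+\delta')\le5K^{10}n^{-1/3}.
\]
The probability that some target is missed by more than $n^{-1/10}$ is thus at most $\Prob(\cE^c)+5K^{11}n^{-2/15}=o(1)$.

It remains to check that $B\in\cB$. In each block $\{i,i^*\}\times\{j,j^*\}$ of four cells, $x$ differs from its mirror image in all four cells with probability $2p(1-p)$, independently of the other blocks. So with high probability they differ in $(2p(1-p)+o(1))n^2$ cells. With high probability only $o(n^2)$ cells are redrawn, and then $B\in\cB$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{products}]
Let $H\in\cH$ be the disjoint union of a connected shape $F$ and a nonempty shape $G$. Expand $Y_FY_G$, and sort the pairs of placements according to which vertices of $F$ coincide with which vertices of $G$. There are at most $(2k+1)^{2e(F)}$ patterns. The pattern without coincidences gives $Y_H$.

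Consider a pattern that identifies $s\ge1$ pairs of vertices. Apply \eqref{square} to each doubled edge and expand. Each of the at most $2^{e(F)}$ resulting terms corresponds to a shape $G'\in\cH\cup\{\emptyset\}$ together with some number $i$ of isolated vertices. Summing over the positions of those vertices leaves $Y_{G'}$ times a nonnegative coefficient of size at most $\max\{1,a\}^{e(F)}n^{(i-s)/2}$.

Only identified vertices can become isolated, so $i\le s$. If $i=s$, then every edge at an identified vertex is doubled and deleted. As $F$ is connected, the pattern then identifies $F$ with a component of $G$. In this case $G'$ is the shape $G-F$ obtained by deleting that component, and the coefficient is at most $1$. Hence, on all of $\Omega^{n\times n}$,
\[
Y_H=Y_FY_G-\lambda Y_{G-F}-\sum_{G'\in\cH\cup\{\emptyset\}}\epsilon_{G'}Y_{G'}.
\]
Here $0\le\lambda\le(2k+1)^{2e(F)}$, the middle term is absent unless $F$ is a component of $G$, and $\sum|\epsilon_{G'}|\le\eta$ for some $\eta=k^{O(k)}n^{-1/2}$ that does not depend on $H$.

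Put $\Delta_H=|Y_H(A)-Y_H(B)|$, $\Delta=\max_{H\in\cH}\Delta_H$, and $R=k^{2k}n^{-1/10}+\eta\Delta$. Since $|Y_F(B)|\le k^{2e(F)}+1$ and $|Y_G(A)|\le k^{2k}$, the identity gives
\[
\Delta_H\le(k^{2e(F)}+1)\Delta_G+\lambda\Delta_{G-F}+R.
\]
Also $\Delta_\emptyset=0$, and $\Delta_H\le R$ for connected $H$. Induction on $e(H)$ shows that $\Delta_H\le k^{5e(H)}R$ for large $k$. Thus $\Delta\le k^{7k}n^{-1/10}+k^{5k}\eta\Delta$. For small $c$ we have $k^{5k}\eta\le\frac12$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{negative}]
Let $A$ have independent entries, and put $\theta=\frac14(p/4)^k$. H\"older's inequality and \eqref{hyper} give
\[
\E|f|\ge\frac{(\E f^2)^{3/2}}{(\E f^4)^{1/2}}\ge4\theta.
\]
Since $\E f=0$, the negative part of $f$ has mean at least $2\theta$. By Cauchy--Schwarz this mean is at most $\theta+\Prob(f\le-\theta)^{1/2}$. So $\Prob(f\le-\theta)\ge\theta^2$.

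If $H$ has $e$ edges, then \eqref{hyper} and \eqref{norm} give $\|Y_H\|_{2k}\le(2k^2/p)^{e/2}$. By Markov's inequality, $A$ fails to be moderate with probability at most
\[
\sum_{e=1}^k(2k)^e\Big(\frac2{pk^2}\Big)^{ke}\le4k\Big(\frac2{pk^2}\Big)^k.
\]
For large $k$ this is less than $\theta^2$, so some moderate $A$ has $f(A)\le-\theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{detect}]
Let $t=\lfloor\ell/\log\ell\rfloor$. Fix a spanning tree of $K_{t,t}$, and add $\ell-2t$ of the other $(t-1)^2$ edges in all possible ways. This produces a family $\mathcal F$ of
\[
N\ge\binom{(t-1)^2}{\ell-2t}\Big/(t!)^2=\ell^{(1-o(1))\ell}
\]
different connected shapes with $\ell-1$ edges. For $H\in\mathcal F$, form $H^+$ by joining a new row vertex, the root, to one column vertex of $H$. Let $a_H$ be the number of automorphisms of $H^+$ that fix the root. For a row $u$ define
\[
f_H(u)=\big(a_Hn^{v(H)}\big)^{-1/2}\sum_{\phi}\ \prod_{e\in E(H^+)}x_{\phi(e)},
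\]
where $\phi$ runs over the placements of $H^+$ with the root at $u$. Put
\[
F_H=\frac{f_H(u)-f_H(u')}{\sqrt2},\qquad Z=1-\frac1N\sum_{H\in\mathcal F}F_H^2.
\]
An automorphism of the matrix taking $u$ to $u'$ maps the terms of $f_H(u)$ bijectively to equal terms of $f_H(u')$. So $Z=1$ when the two rows are similar.

Now let the entries be independent. We claim that, for $s\in\{2,4\}$ and $u_1,\dots,u_s\in\{u,u'\}$,
\begin{equation}\label{wick}
\E\prod_{i=1}^sf_{H_i}(u_i)=Q+O(\eta),\qquad\eta=\ell^{O(\ell)}n^{-1/2},
\end{equation}
where $Q$ counts the partitions of $\{1,\dots,s\}$ into pairs $\{i,j\}$ with $(H_i,u_i)=(H_j,u_j)$.

Expand the product into tuples of placements, with $V$ non-root vertices in total. A tuple contributes only if every cell that it uses is used at least twice. The same then holds for every line, by which we mean a row or a column. Suppose that a non-root vertex lies on $u$ or $u'$, or that some other line is used at least three times. Then at most $(V-1)/2$ lines other than $u,u'$ are used. There are at most $(V+2)^Vn^{(V-1)/2}$ such tuples, and together they contribute $O(\eta)$.

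In every other contributing tuple, each non-root vertex shares its line with exactly one other vertex, and the edges at these two vertices occupy the same cells. Each $H_i$ is connected, so the placements fall into pairs with identical sets of cells. The root is the only vertex of a placement on $u$ or $u'$, so paired placements have the same $u_i$ and the same $H_i$. Different pairs use different columns, and the product has mean $1$. For each of the $Q$ partitions, the number of these tuples is $1-O(\ell^2/n)$ times the product of $a_Hn^{v(H)}$ over its pairs. This proves \eqref{wick}.

It follows that $\E F_H^2=1+O(\eta)$ and $\E F_H^2F_{H'}^2=1+2\cdot\1_{\{H=H'\}}+O(\eta)$. Therefore $\E Z^2=2/N+O(\eta)$, as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lattice}]
Let $y_1,\dots,y_s$ be independent Bernoulli$(p)$ variables with sum $|y|$ and normalized values $x_1,\dots,x_s$. Put
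\[
\rho=L\,\1_{\{|y|\equiv h\ (\mathrm{mod}\ L)\}}=1+\sum_{t=1}^{L-1}e^{2\pi\mathrm it(|y|-h)/L}.
\]
Fix $t$ and let $t'=\min\{t,L-t\}$. We can write $e^{2\pi\mathrm ity_j/L}=\alpha+\beta x_j$, where $|\alpha|^2+|\beta|^2=1$ and
\[
|\beta|^2=4p(1-p)\sin^2(\pi t/L)\ge8p(t'/L)^2.
\]
The part of degree at most $4k$ of the $t$-th summand therefore has squared norm
\[
\Prob\big(\bin(s,|\beta|^2)\le4k\big)\le2^{4k}(1-|\beta|^2/2)^s\le16^ke^{-4pC_pkt'^2}.
\]
Put $\theta=\frac14(p/4)^k$ and $\eta=\theta/16$. If $C_p$ is large enough, these norms sum to at most $\eta$ for every $k\ge1$. Hence
\[
|\E\rho g-\E g|\le\eta\|g\|_2\qquad\text{whenever }\deg g\le4k.
\]
In particular $\frac12\le\E\rho\le2$. Let $f$ have degree at most $k$, mean zero and $\|f\|_2=1$. Taking $g=f,f^2,f^4$ and using \eqref{hyper}, we get
\[
|\E\rho f|\le\eta,\qquad\E\rho f^2\ge\tfrac12,\qquad\E\rho f^4\le(4/p)^{2k}+\eta(8/p)^{2k}\le2(4/p)^{2k}.
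\]
H\"older's inequality now gives $\E\rho|f|\ge\theta$.

Let $\nu$ be the law with density $\rho/\E\rho$, and let $T$ be its support. The positive part of $f$ has $\nu$-mean at least $(\theta-\eta)/4$, so
\[
\max_Tf\ge(\theta-\eta)/4>2\eta\ge-\E_\nu f.
\]
As this holds for every such $f$, no hyperplane separates the vector $(-\E_\nu\chi_S)_{1\le|S|\le k}$ from the vectors $(\chi_S(y))_{1\le|S|\le k}$, $y\in T$. So there is a law $\nu'$ on $T$ with $\E_{\nu'}\chi_S=-\E_\nu\chi_S$ for all these $S$. The mixture $(\nu+\nu')/2$ is $k$-wise independent and supported on $T$. It gives the event $|y|=h$ probability at least
\[
\tfrac12\,\nu(|y|=h)\ge\tfrac L4\,\Prob(\bin(s,p)=h).
\]
A uniform permutation of the coordinates makes it exchangeable and preserves these properties.
\end{proof}

\end{document}
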